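# A short stability proof for a hybrid multi-observer: a single-trajectory approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid multi-observer of Petri, Postoyan, Astolfi, Nešić and Andrieu runs a robust nominal observer alongside copies with arbitrary gains, and selects an estimate according to discounted costs. Its input-to-state stability has so far been derived from a nonsmooth Lyapunov function for the whole hybrid system. We give an elementary proof, under the same assumptions on the nominal observer and the output map, that constructs no such function. Followed backwards through the resets, any estimate is the endpoint of one jump-free trajectory of the nominal observer, perturbed by a signal whose discounted energy is bounded in terms of the cost. The theorem then follows from two applications of the nominal error estimate. We need a condition on the cost weights, which is automatic when the output error has positive weight. This condition is absent from the original statement, and we show that the statement has a counterexample for every choice of parameters that violates it.

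## I. Introduction

Choosing the gain of a nonlinear observer involves a compromise between convergence speed and sensitivity to noise. Petri et al. [1] proposed to make this choice online. A nominal observer with known robustness properties runs in parallel with $N$ copies that use other gains and need not converge. Each of these *modes* carries a discounted cost, called its monitoring variable. A supervisor selects a mode of nearly minimal cost, and may reset the additional modes when it switches. The main result, [1, Theorem 1], is an input-to-state stability property for the selected estimate.

The proof in [1] rests on the function
$$
U=c_1\big(aV(e_1)+\eta_1\big)+c_2\max_k\{bV(e_k)-\eta_k,0\}+c_3\max\{\varepsilon\eta_\sigma-\eta_1,0\},
$$
where $V$ is the nominal Lyapunov function, $e_k$ and $\eta_k$ are the error and the cost of mode $k$, and $\sigma$ is the selected mode. The five constants must be tuned so that $U$ has suitable upper and lower bounds, does not increase at jumps, and satisfies a dissipation inequality for its Clarke derivative along directions tangent to the flow set. This is [1, Proposition 1], whose proof is not included there. Further results from nonsmooth analysis then transfer these properties to solutions. The journal version [2] changes the jump map to exclude Zeno solutions and keeps the nonsmooth Lyapunov approach, which is also used in [3].

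This paper replaces that construction with an observation about the jump map: a reset copies an estimate *together with its cost*. Following the copies backwards therefore gives a continuous trajectory of a single observer with piecewise constant gain, and the current monitoring variable is the cost of that trajectory. The error estimate of the nominal observer applies to it on the whole time interval at once. No constants have to be balanced, no maximum is differentiated, and the only analytic tool is an integrating factor. The cases with and without resets, ties between modes and Zeno solutions are all treated together. We obtain the stability theorem with explicit bounds, and we neither use nor reprove [1, Proposition 1].

One correction to the statement is necessary. The cost in [1] weights the output error by $\lambda_1$ and the correction term by $\lambda_2$, and $\lambda_1=0$ is allowed with arbitrary gains. In that case a mode with zero gain incurs no running cost, whatever its error, and the theorem can fail. We prove the theorem for all gains when $\lambda_1>0$, and under a kernel condition on the gains when $\lambda_1=0$. Every parameter choice that we exclude admits a counterexample.

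Several ingredients come from earlier work. Treating a change of gain as a perturbation of the nominal observer is the idea of [1, Lemma 1], and the last two terms of $U$ already compare $V(e_k)$ with $\eta_k$ and $\eta_\sigma$ with $\eta_1$. Bounding a state by a filtered output is the principle of norm estimators [4], [5]; see [6] for discounted integral estimates. Comparing the selected cost with that of one good candidate is classical in supervisory control [7]. It also underlies the analysis of suboptimal moving horizon estimation in [8], [9], which is the closest in spirit to our argument. The backward construction resembles the recovery of a survivor path in the Viterbi algorithm [10]. Our contribution is to use it to remove the jumps from the analysis.

Section II fixes the notation. Sections III and IV recall the problem and the hybrid model. The stability result is stated in Section V, the excluded parameters are examined in Section VI, and Section VII concludes. The Appendix contains the proofs.

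## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|v\|_{[0,t]}$ for the essential supremum of $|v|$ on $[0,t]$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [11]. The set of measurable, locally essentially bounded functions from $\mathbb R_{\ge0}$ to a set $\mathcal U$ is denoted by $\mathcal L_{\mathcal U}$.

If $\phi:[0,t]\to\mathbb R$ is absolutely continuous and $\nu>0$, integrating the derivative of $\mathrm e^{\nu s}\phi(s)$ gives
$$
\phi(t)=\mathrm e^{-\nu t}\phi(0)+\int_0^t \mathrm e^{-\nu(t-s)}\big(\dot\phi(s)+\nu\phi(s)\big)\,ds. \tag{1}
$$

As in [1], solutions to a hybrid system with flow set $\mathcal C$, jump set $\mathcal D$ and jump map $G$ are understood in the sense of [11], [12]. We only use the following part of the definition. For a solution $q$ and $(t,j)\in\operatorname{dom}q$, there are times $0=t_0\le t_1\le\dots\le t_{j+1}=t$ such that:

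- for $0\le i\le j$, the function $q(\cdot,i)$ is absolutely continuous on $[t_i,t_{i+1}]$, and almost everywhere on this interval it lies in $\mathcal C$ and satisfies the flow equations;
- for $1\le i\le j$, we have $q(t_i,i-1)\in\mathcal D$ and $q(t_i,i)\in G(q(t_i,i-1))$.

## III. Problem statement

The plant is
$$
\dot x=f_p(x,u,v),\qquad y=h(x,w), \tag{2}
$$
with state $x\in\mathbb R^{n_x}$, output $y\in\mathbb R^{n_y}$, known input $u\in\mathcal L_{\mathcal U}$, disturbance $v\in\mathcal L_{\mathcal V}$ and noise $w\in\mathcal L_{\mathcal W}$. The sets $\mathcal U,\mathcal V,\mathcal W$ are closed subsets of Euclidean spaces, and $0\in\mathcal W$. The last convention is implicit in [1], where the observers evaluate $h$ at $w=0$; see Remark 2.

The nominal observer has gain $L_1\in\mathbb R^{n_L\times n_y}$. With a perturbation $d\in\mathbb R^{n_L}$ added to its correction term, it reads
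$$
\dot\xi=f_o\big(\xi,u,L_1(y-h(\xi,0))+d\big). \tag{3}
$$
Its robustness is expressed by [1, Assumption 1], which we recall.

**Assumption 1.** There are a continuously differentiable $V:\mathbb R^{n_x}\to\mathbb R_{\ge0}$, functions $\underline\alpha,\overline\alpha,\psi_1,\psi_2\in\mathcal K_\infty$ and constants $\alpha>0$, $\gamma\ge0$ such that
$$
\underline\alpha(|x-\xi|)\le V(x-\xi)\le\overline\alpha(|x-\xi|), \tag{4}
$$
$$
\begin{aligned}
&\big\langle\nabla V(x-\xi),\,f_p(x,u,v)-f_o\big(\xi,u,L_1(h(x,w)-h(\xi,0))+d\big)\big\rangle\\
&\qquad\le-\alpha V(x-\xi)+\psi_1(|v|)+\psi_2(|w|)+\gamma|d|^2
\end{aligned} \tag{5}
$$
for all $x,\xi\in\mathbb R^{n_x}$, $d\in\mathbb R^{n_L}$ and $(u,v,w)\in\mathcal U\times\mathcal V\times\mathcal W$. $\square$

Fix $\nu\in(0,\alpha]$ and set $\psi:=(\psi_1+\psi_2)/\nu$. Let $(x,\xi)$ solve (2)–(3) on $[0,t]$ with $d$ measurable and essentially bounded, and let $\omega\ge\|v\|_{[0,t]}+\|w\|_{[0,t]}$. Applying (1) to $\phi=V(x-\xi)$ and using (4)–(5), we get the *nominal estimate*
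$$
V(x(t)-\xi(t))\le \mathrm e^{-\nu t}\,\overline\alpha(|x(0)-\xi(0)|)+\psi(\omega)+\int_0^t \mathrm e^{-\nu(t-s)}\gamma|d(s)|^2ds. \tag{6}
$$
Our goal is to deduce the stability of the multi-observer directly from (6).

## IV. Hybrid model

We now describe the scheme of [1]. Let $\mathcal M:=\{1,\dots,N+1\}$, with $N\ge1$. Besides $\nu$, the design parameters are:

- the additional gains $L_2,\dots,L_{N+1}\in\mathbb R^{n_L\times n_y}$;
- the weights $\lambda_1,\lambda_2\ge0$, not both zero;
- the switching threshold $\varepsilon\in(0,1]$;
- the reset option $r\in\{0,1\}$.

The state is $q=(x,\hat x_1,\dots,\hat x_{N+1},\eta_1,\dots,\eta_{N+1},\sigma)$, where $\hat x_k\in\mathbb R^{n_x}$, $\eta_k\ge0$ and $\sigma\in\mathcal M$. We write $e_k:=x-\hat x_k$, $e:=(e_1,\dots,e_{N+1})$ and $\eta:=(\eta_1,\dots,\eta_{N+1})$.

During flows, $x$ obeys (2), $\sigma$ is constant and, for each $k\in\mathcal M$,
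$$
\dot{\hat x}_k=f_o(\hat x_k,u,L_kz_k),\qquad \dot\eta_k=-\nu\eta_k+\ell_k(z_k), \tag{7}
$$
where $z_k:=y-h(\hat x_k,0)$ and $\ell_k(z):=\lambda_1|z|^2+\lambda_2|L_kz|^2$. The flow and jump sets are
$$
\mathcal C:=\{q:\eta_k\ge\varepsilon\eta_\sigma\text{ for all }k\in\mathcal M\},\qquad
\mathcal D:=\{q:\eta_k\le\varepsilon\eta_\sigma\text{ for some }k\ne\sigma\}. \tag{8}
$$
At a jump,
$$
x^+=x,\qquad \sigma^+\in\operatorname*{argmin}_{l\in\mathcal M}\eta_l,\qquad
(\hat x_k^+,\eta_k^+)=
\begin{cases}
(\hat x_k,\eta_k)&\text{if }k=1\text{ or }r=0,\\
(\hat x_{k^\star},\eta_{k^\star})&\text{otherwise,}
\end{cases} \tag{9}
$$
where $k^\star\in\operatorname{argmin}_l\eta_l$ is arbitrary and may depend on $k$. In [1], the minimizers defining $\hat x_k^+$ and $\eta_k^+$ may be chosen separately. This gives the same jump map, since all minimizers have the same cost.

The variables $x$, $\hat x_1$ and $\eta_1$ do not change at jumps, so we also regard them as absolutely continuous functions of $t$ alone.

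## V. Stability guarantees

### A. Assumptions on the output map and the weights

The condition on the output map is [1, Assumption 2].

**Assumption 2.** There are $\delta_1,\delta_2>0$ such that
$$
|h(x,w)-h(x',w')|^2\le\delta_1V(x-x')+\delta_2|w-w'|^2 \tag{10}
$$
for all $x,x'\in\mathbb R^{n_x}$ and $w,w'\in\mathcal W$. $\square$

The next condition removes the degenerate case mentioned in the introduction.

**Assumption 3.** At least one of the following holds: (i) $\lambda_1>0$; (ii) $\gamma=0$; (iii) $\ker L_k\subseteq\ker L_1$ for all $k\in\mathcal M$. $\square$

Assumption 3 provides a constant $c\ge0$ such that
$$
\gamma|(L_k-L_1)z|^2\le c\,\ell_k(z)\qquad\text{for all }k\in\mathcal M,\ z\in\mathbb R^{n_y}. \tag{11}
$$
In case (i), take $c=\gamma\max_k\|L_k-L_1\|^2/\lambda_1$. In case (ii), take $c=0$. In case (iii) with $\lambda_1=0$, we have $\lambda_2>0$ and $L_1=M_kL_k$ for some matrices $M_k$, so we can take $c=\gamma\max_k\|I-M_k\|^2/\lambda_2$.

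### B. Input-to-state stability

The conclusion of the following theorem is that of [1, Theorem 1].

**Theorem 1.** Under Assumptions 1–3, there are $\beta_U\in\mathcal{KL}$ and $\gamma_U\in\mathcal K_\infty$ with the following property. For all $u\in\mathcal L_{\mathcal U}$, $v\in\mathcal L_{\mathcal V}$, $w\in\mathcal L_{\mathcal W}$, every solution $q$ to (2), (7)–(9) and every $(t,j)\in\operatorname{dom}q$,
$$
|(e_1,\eta_1,e_\sigma,\eta_\sigma)(t,j)|\le\beta_U\big(|(e(0,0),\eta(0,0))|,t\big)+\gamma_U\big(\|v\|_{[0,t]}+\|w\|_{[0,t]}\big). \tag{12}
$$
$\square$

The initial mode is arbitrary, and solutions need not be complete or have a dwell time. The functions $\beta_U$ and $\gamma_U$ are given in (18).

**Remark 1.** The functions in (18) do not depend on $r$, and they depend on the additional modes only through $c$. If both weights are positive, the Cauchy–Schwarz inequality gives
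$$
\big(\|L_1\||z|+|L_kz|\big)^2\le\big(\|L_1\|^2/\lambda_1+1/\lambda_2\big)\,\ell_k(z),
$$
so (11) holds with $c=\gamma(\|L_1\|^2/\lambda_1+1/\lambda_2)$. In this case a single pair $(\beta_U,\gamma_U)$ serves for every $N$ and all additional gains. $\square$

### C. Trajectory property

Theorem 1 rests on the next lemma. It says that the perturbed nominal observer could have produced the estimate of any mode, without jumping.

**Lemma 1.** Suppose Assumptions 1–3 hold, and let $c$ satisfy (11). Let $q$ be a solution to (2), (7)–(9), let $(t,j)\in\operatorname{dom}q$ and let $k\in\mathcal M$. Then there are a measurable, essentially bounded $d$ and a solution $\xi$ to (3) on $[0,t]$, driven by the same $u$ and $y$, such that $\xi(0)=\hat x_l(0,0)$ for some $l\in\mathcal M$ and
$$
\xi(t)=\hat x_k(t,j),\qquad \int_0^t \mathrm e^{-\nu(t-s)}\gamma|d(s)|^2ds\le c\,\eta_k(t,j). \tag{13}
$$
$\square$

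The integral in (13) is the one in (6), so the error of every mode is controlled by its own cost. The switching rule bounds the selected cost in terms of the nominal cost, which is in turn controlled by (6) with $d=0$.

## VI. Case study: degenerate weights

Theorem 1 of [1] is stated without Assumption 3. The next proposition shows that this assumption cannot be replaced by any weaker condition on the parameters.

**Proposition 1.** Fix $\alpha>0$, $\gamma\ge0$, $\nu\in(0,\alpha]$, a gain $L_1$ and design parameters as in Section IV for which Assumption 3 fails. Then there are a linear plant with scalar state and a linear observer that satisfy Assumptions 1–2 with these $\alpha$, $\gamma$ and $L_1$, and for which the conclusion of Theorem 1 is false. $\square$

The simplest instance is $\dot x=0$, $y=x$, $\dot{\hat x}_k=L_k(y-\hat x_k)$, with $L_1=1$, $L_2=0$ and $\lambda_1=0$. If mode 2 is initially selected with $\eta_2=0<\eta_1$, it remains selected and its error never changes.

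**Remark 2.** The convention $0\in\mathcal W$ only serves to make (10) applicable to $h(\cdot,0)$, and it cannot simply be dropped. Take $\mathcal U=\mathbb R$, $\mathcal W=\{1\}$, $f_p=-x+u$, $f_o=-\xi+u$, $h(x,w)=(1-w)x$ and $(\lambda_1,\lambda_2)=(1,0)$. Assumptions 1–3 hold with $V(s)=s^2$ and $\alpha=2$. For every $R\in\mathbb R$ there is a solution with $x=\hat x_k=u\equiv R$ and $\eta_k(t)=R^2(1-\mathrm e^{-\nu t})/\nu$ for all $k$, whereas the right-hand side of (12) does not depend on $R$. $\square$

## VII. Conclusion

Because resets copy estimates together with their costs, each estimate of the multi-observer of [1] lies on a jump-free trajectory of the perturbed nominal observer. Under Assumptions 1–3, this reduces the stability theorem to the nominal estimate and gives explicit bounds. The added condition on the parameters is automatic when $\lambda_1>0$ and cannot be weakened. When both weights are positive, the bounds are uniform in the number of modes and in the additional gains.

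## Appendix

**Proof of Lemma 1.** Let $0=t_0\le\dots\le t_{j+1}=t$ be as in Section II. By (9), each pair $(\hat x_l,\eta_l)$ after a jump equals one of the pairs before the jump. Starting from $k_j:=k$, we can therefore choose $k_{j-1},\dots,k_0\in\mathcal M$ successively so that
$$
(\hat x_{k_i},\eta_{k_i})(t_i,i)=(\hat x_{k_{i-1}},\eta_{k_{i-1}})(t_i,i-1),\qquad 1\le i\le j. \tag{14}
$$
Define $(\xi,\mu)(s):=(\hat x_{k_i},\eta_{k_i})(s,i)$ for $s\in[t_i,t_{i+1}]$. By (14), these finitely many pieces agree at their common endpoints, including when some intervals reduce to a point. Hence $(\xi,\mu)$ is absolutely continuous on $[0,t]$, with $\xi(0)=\hat x_{k_0}(0,0)$ and $(\xi,\mu)(t)=(\hat x_k,\eta_k)(t,j)$.

Put $z:=y-h(\xi,0)$, and $d:=(L_{k_i}-L_1)z$ on $(t_i,t_{i+1})$. By (10), $h$ is continuous on $\mathbb R^{n_x}\times\mathcal W$, so $d$ is measurable and essentially bounded. Since $L_{k_i}z=L_1z+d$, the first equation in (7) says that $\xi$ solves (3). The second equation in (7) and inequality (11) give $\gamma|d|^2\le c(\dot\mu+\nu\mu)$ almost everywhere. By (1) and $\mu(0)\ge0$,
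$$
\int_0^t \mathrm e^{-\nu(t-s)}\gamma|d(s)|^2ds\le c\big(\mu(t)-\mathrm e^{-\nu t}\mu(0)\big)\le c\,\eta_k(t,j).\qquad\blacksquare
$$

**Proof of Theorem 1.** Fix a solution $q$ and $(t,j)\in\operatorname{dom}q$. Set
$$
\rho:=|(e(0,0),\eta(0,0))|,\qquad \omega:=\|v\|_{[0,t]}+\|w\|_{[0,t]},\qquad m:=\lambda_1+\lambda_2\|L_1\|^2.
$$

*Step 1: the errors.* Applying (6) to the trajectory of Lemma 1 gives, for every $k\in\mathcal M$,
$$
V(e_k(t,j))\le \mathrm e^{-\nu t}\,\overline\alpha(\rho)+\psi(\omega)+c\,\eta_k(t,j). \tag{15}
$$

*Step 2: the nominal cost.* The estimate $\hat x_1$ solves (3) with $d=0$, so (6) gives $V(e_1(s))\le \mathrm e^{-\nu s}\overline\alpha(\rho)+\psi(\omega)$ for $s\in[0,t]$. By (7) and (10), for almost all such $s$,
$$
\dot\eta_1+\nu\eta_1\le m|z_1|^2\le m\big(\delta_1\mathrm e^{-\nu s}\,\overline\alpha(\rho)+\delta_1\psi(\omega)+\delta_2\omega^2\big).
$$
Then (1) yields
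$$
\eta_1(t,j)\le H:=\big(\rho+m\delta_1t\,\overline\alpha(\rho)\big)\mathrm e^{-\nu t}+\frac m\nu\big(\delta_1\psi(\omega)+\delta_2\omega^2\big). \tag{16}
$$

*Step 3: the selected cost.* We claim that $\varepsilon\eta_\sigma\le H$ at $(t,j)$.

- If $t>t_j$, then $q(t,j)\in\mathcal C$, because $\mathcal C$ is closed and $q(\cdot,j)$ is continuous. Hence $\varepsilon\eta_\sigma\le\eta_1\le H$.
- If $t=t_j$ and $j\ge1$, then by (9) $\eta_\sigma$ is the smallest of the costs before the jump. Hence $\eta_\sigma\le\eta_1\le H$.
- Otherwise $(t,j)=(0,0)$, and $\eta_\sigma\le\rho\le H$.

Since $\varepsilon\le1$, the claim follows, and both $\eta_1(t,j)$ and $\eta_\sigma(t,j)$ are at most $H/\varepsilon$.

*Step 4: conclusion.* Let $\kappa:=(1+c)/\varepsilon$ and $\theta:=1+\kappa m\delta_1/\nu$, and define the $\mathcal K_\infty$ functions
$$
A(s):=\theta\,\overline\alpha(s)+\kappa s,\qquad B(s):=\theta\,\psi(s)+\frac{\kappa m\delta_2}{\nu}s^2,\qquad \chi(s):=2\underline\alpha^{-1}(s)+2s.
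$$
For $k\in\{1,\sigma(t,j)\}$, inequality (15), Step 3 and the bound $t\,\mathrm e^{-\nu t}\le\nu^{-1}\mathrm e^{-\nu t/2}$ give
$$
V(e_k(t,j))+\eta_k(t,j)\le \mathrm e^{-\nu t}\,\overline\alpha(\rho)+\psi(\omega)+\kappa H\le A(\rho)\mathrm e^{-\nu t/2}+B(\omega)=:S. \tag{17}
$$
By (4), $|e_k(t,j)|\le\underline\alpha^{-1}(S)$ and $\eta_k(t,j)\le S$ for both indices, so the left-hand side of (12) is at most $\chi(S)$. As $\chi(s_1+s_2)\le\chi(2s_1)+\chi(2s_2)$ for $s_1,s_2\ge0$, inequality (12) holds with
$$
\beta_U(s,t):=\chi\big(2A(s)\mathrm e^{-\nu t/2}\big),\qquad \gamma_U(s):=\chi\big(2B(s)\big). \tag{18}
$$
These functions belong to $\mathcal{KL}$ and $\mathcal K_\infty$ respectively, and depend neither on the solution nor on the inputs. $\blacksquare$

**Proof of Proposition 1.** Since Assumption 3 fails, $\lambda_1=0$, $\gamma>0$, and there are $k\in\mathcal M$ and $\bar z\in\mathbb R^{n_y}$ with $L_k\bar z=0$ and $p:=L_1\bar z\ne0$. Scale $\bar z$ so that $|p|=1$. Take $n_x=1$, $\mathcal U=\mathcal V=\mathcal W=\{0\}$ and
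$$
f_p:=0,\qquad h(x,w):=\bar zx,\qquad f_o(\xi,u,\zeta):=\alpha p^\top\zeta,\qquad V(s):=\frac\gamma\alpha s^2.
$$
With $s=x-\xi$, the left-hand side of (5) is
$$
-2\gamma s^2-2\gamma s\,p^\top d\le-\gamma s^2+\gamma|d|^2=-\alpha V(s)+\gamma|d|^2.
$$
Thus Assumption 1 holds. Assumption 2 holds with $\delta_1=\alpha|\bar z|^2/\gamma$ and any $\delta_2>0$.

Now consider, for $t\ge0$,
$$
x\equiv0,\qquad \sigma\equiv k,\qquad (\hat x_k,\eta_k)\equiv(1,0),\qquad (\hat x_l,\eta_l)(t)=(0,\mathrm e^{-\nu t})\quad\text{for }l\ne k.
$$
We have $L_kz_k=-L_k\bar z=0$, $\lambda_1=0$, and $z_l=0$ for $l\ne k$, so (7) is satisfied. The state stays in $\mathcal C\setminus\mathcal D$, hence this is a solution with domain $\mathbb R_{\ge0}\times\{0\}$. Along it $|e_\sigma|\equiv1$, while for any $\beta_U\in\mathcal{KL}$ and $\gamma_U\in\mathcal K_\infty$ the right-hand side of (12) tends to zero. $\blacksquare$
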